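# Continuous Blackjack against Rational Opponents: Minimax Regret & a Factorial Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner plays $T$ rounds of continuous blackjack against $n$ unknown opponents, and the seats are reshuffled every round. The opponents are stationary and rational in the sense of Zhao, and their strategies may depend on their seats. We show that the minimax regret with respect to the best threshold is $\min\{T,\,n^{1/4}T^{3/4},\,\sqrt{n!\,T}\}$, up to a factor $O(\log^2T)\cdot 30^{\min\{n,\,\log_nT\}}$. In particular, every regret exponent above $3/4$ can be attained with a constant sublinear in $n$, while every exponent below $3/4$ costs a power of $n!$.

## 1. Introduction

In [Zha20], M. Zhao studied a repeated version of continuous blackjack with the following rules:

- In every round, $n+1$ players are placed in seats $0,1,\dots,n$ uniformly at random. They see the seating and play in that order.
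- A player draws cards, independent and uniform on $[0,1]$, for as long as the player wishes.
- The score is the total of the cards if this is at most $1$. Otherwise the player busts and scores $0$.
- The highest score earns one point.

Equilibria of this game and its relatives are computed in [MI10, Zha20, BFGOR25]. Zhao also considers how to learn against opponents who deviate from equilibrium. An opponent's threshold may depend on its seat and on the *lead*, which is the best score so far. The opponent is *rational* if the threshold is never below the lead.

Zhao proposes two methods. The model free strategy keeps one profile for each opponent and seat. Its error estimates are polynomial in $n$, but they use a Lipschitz bound on the profiles. The reinforcement learning strategy needs no such bound, but it keeps one bandit for each permutation of the players, and Zhao suggests heuristics that reduce this number to $2^n$ or $O(n^2)$. No regret bound is given for either method.

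**Question.** How fast can one learn against rational opponents, and can the number of permutations be kept out of the answer?

Let $R(n,T)$ be the minimax regret over $T$ rounds against stationary rational opponents. The benchmark is a player who knows their strategies and uses the best threshold in each round. Section 2 gives the formal definition.

**Theorem 1.1.** *For $n\ge2$ and $T\ge2$, put*
$$\Phi=\min\Big\{T,\ n^{1/4}T^{3/4},\ \sqrt{n!\,T}\Big\},\qquad \kappa=\min\{n,\log_nT\},\qquad \ell=\lceil\log_2T\rceil .$$
*Then*
$$10^{-5}\,30^{-\kappa}\,\Phi\ \le\ R(n,T)\ \le\ 60\,\ell^2\,\Phi .$$
*The lower bound holds even if the learner may use any stopping rule and sees every card and every threshold used. The upper bound is attained by a threshold player who sees only the seating, the lead, its own cards and its own reward.*

The factor $30^{\kappa}$ is bounded when $T$ is polynomial in $n$, and also when $n$ is fixed. It is $T^{O(1/\log n)}$ in all cases. This is accurate enough to determine the price of each regret exponent.

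**Corollary 1.2.** *Let $C_\beta(n)=\sup_{T\ge2}R(n,T)/T^\beta$. For fixed $\beta$, as $n\to\infty$,*
$$C_\beta(n)=\begin{cases}n^{1-\beta+o(1)},& 3/4<\beta\le1,\\[2pt] (n!)^{3/2-2\beta+o(1)},&1/2<\beta<3/4.\end{cases}$$

So no learner can guarantee regret $C^nT^{0.74}$ against all rational opponents, whatever the constant $C$. For long horizons, treating the permutations separately is optimal up to a factor $e^{O(n)}\log^2T$. This is so although the opponents are described by only $n^2$ functions of one variable and share no randomness.

The reason is that the fine digits of the learner's own score act as a common random seed for the players behind it. The hard opponents are therefore not *stable* in Zhao's sense. Their profiles can be made Lipschitz, but they are not monotone, and the Lipschitz constant grows with $n$ and $T$.

We know of no earlier published regret bounds for this game. For repeated stopping problems with $n$ independent unknown distributions, regret $\mathrm{poly}(n)\sqrt T$ is attainable up to logarithms [GKSW24, AGN24]. Theorem 1.1 rules out such a bound here. The exponent $3/4$ is known from dimension-free linear contextual bandits [ABL03], where a lower bound is free to choose its feature vectors. Here the contexts are uniform permutations, the payoffs must come from legal strategies, and the learner watches each opponent individually.

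Our lower bound combines Assouad's method [Tsy09] with the dual form of the multilinear Khintchine inequality, which goes back to Littlewood [Lit30]. Randomizing a function on cells too small to be revisited is a classical device in statistics [RR97], and hiding information in high-order moments is familiar from mixtures of product distributions [CM19]. Our upper bound adapts the reduction from bandits to online regression [ABL03, FR20] and its extension to feedback graphs [ZZVLM23]. One-sided feedback of the kind we use appears in [CGGG17].

The paper is arranged as follows. Section 2 sets up the model. In Section 3 we construct the opponents and prove the **lower bound**. In Section 4 we prove the **upper bound** and deduce Corollary 1.2. The Appendix explains the choice of benchmark.

## 2. Thresholds and Regret

### 2.1. Thresholds

Playing *threshold* $A\in[0,1]$ means drawing until the total exceeds $A$. Put
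$$g(t)=1-(1-t)e^t,\qquad \Gamma(t)=\int_t^1g(s)\,ds=1-t-e+(2-t)e^t .$$
The function $g$ is a convex increasing bijection of $[0,1]$. Part (a) of the next lemma is [Zha20, Lemma 2.1].

**Lemma 2.1.** *(a) Under threshold $A$, the score has density $e^A$ on $(A,1]$, and the player busts with probability $g(A)$.*

*(b) Under any stopping rule, the score lies in a Borel set $B\subset(0,1]$ with probability at most $e|B|$.*

*Proof.* The sum of $i$ cards has density $s^{i-1}/(i-1)!$ on $[0,1]$. These densities add up to $e^s$, which gives (b). The first total above $A$ has density $1+\int_0^Ae^s\,ds=e^A$ on $(A,1]$, which gives (a). ∎

We also need a criterion for a threshold to be optimal among all stopping rules.

**Lemma 2.2.** *Suppose that stopping at $s\in[0,1]$ pays $w(s)\in[0,1]$ and busting pays $0$. Let $A\in[0,1]$ and $c=\int_A^1w$. If*
$$w(s)\le ce^{A-s}\ \text{ for } s\le A,\qquad w(s)\ge\int_s^1w\ \text{ for }s>A,$$
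*then threshold $A$ is optimal among all randomized stopping rules.*

*Proof.* Let $V(s)$ equal $ce^{A-s}$ on $[0,A]$, $w(s)$ on $(A,1]$, and $0$ for $s>1$. Then $V\ge w$ and $V(s)\ge\int_s^1V$ on $[0,1]$. Hence $V$ of the running total is a bounded supermartingale, and no rule earns more than $V(0)=ce^A$. Threshold $A$ earns exactly this amount. ∎

### 2.2. Rational Tables

The opponents are labelled by $[n]=\{1,\dots,n\}$. We follow [Zha20, §§4.1–4.2].

**Definition 2.3.** A *rational table* gives, for each opponent $p$, seat $j$ and lead $t$, a distribution $K_{p,j}(t,\cdot)$ on $[t,1]$ that is Borel in $t$. In that situation the opponent draws its threshold from this distribution, independently of everything else. In the last seat the threshold is always $t$. The table is the same in all rounds.

The lead at the start of a round is $0$. Positive ties have probability zero, and we agree that a score of $0$ earns nothing.

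A rational opponent either busts or takes the lead. Its *profile* is the probability of busting,
$$L_{p,j}(t)=\int g(s)\,K_{p,j}(t,ds)\ \in\ [g(t),1].$$
Conversely, any Borel function $L$ with $g\le L\le1$ is the profile of the pure threshold $g^{-1}(L(t))$.

Let $\pi$ be a seating with the learner in seat $j_0$ and opponent $\pi(j)$ in seat $j\ne j_0$. A score $s$ above the lead wins with probability
$$M_\pi(s)=\prod_{j>j_0}L_{\pi(j),j}(s).$$
Facing lead $t$, a threshold $A\ge t$ therefore earns
$$E_\pi(A)=e^A\int_A^1M_\pi(s)\,ds .$$
Thresholds below $t$ earn no more than threshold $t$.

**Definition 2.4.** Let $\pi_r$ be the seating of round $r$, let $t_r$ be the lead that the learner faces, and let $W_r\in\{0,1\}$ be its reward. The *regret* is
$$\mathbb E\sum_{r=1}^T\Big[\max_{A\in[t_r,1]}E_{\pi_r}(A)-W_r\Big].$$
We define $R(n,T)$ as the infimum over learners of the supremum of the regret over rational tables. The learner knows $n$ and $T$.

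The benchmark is the threshold that Zhao's model free strategy would choose if its profiles were exact. Theorem 1.1 applies to any level of observation between the two described in its statement.

## 3. The Lower Bound

Throughout this section, the learner may use any stopping rule and sees all cards and all thresholds as they are used.

**Theorem 3.1.** *Let $0\le k\le n-2$ and $1\le b\le n$ be integers, and put $N=b^k$. For every learner there is a rational table of pure thresholds on which the regret is at least*
$$10^{-5}\,20^{-k}\min\Big\{\frac T{\sqrt N},\ \sqrt{nNT}\Big\}.$$

The plan is to hide $nN$ independent signs in the table. The occupants of $k+1$ particular seats select one sign, and that sign decides whether threshold $0.6$ or threshold $0.7$ is better.

### 3.1. Hiding an Array

Let $\xi=(\xi_i(c))_{i\in[k],\,c\in[b]}$ be a matrix of independent uniform signs. For $x\in[b]^k$ write $\chi_x=\prod_{i=1}^k\xi_i(x_i)$. These random variables are orthonormal.

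**Lemma 3.2.** *Suppose $a:[b]^k\to\mathbb R$ satisfies $\sum_xa(x)^2\le3^{-k}$. Then there is a function $z(\xi)$ with values in $[-1,1]$ such that, for every $x$,*
$$\mathbb E\big[z(\xi)\mid\xi_1(x_1),\dots,\xi_k(x_k)\big]=a(x)\chi_x .\tag{3.1}$$

*Proof.* The case $k=0$ is trivial. We first show by induction on $k$ that every $P=\sum_x\alpha(x)\chi_x$ satisfies
$$\mathbb EP^4\le3^k(\mathbb EP^2)^2 .$$
Write $P=\sum_c\xi_k(c)P_c$, where each $P_c$ depends on the first $k-1$ rows. Averaging over the last row and using Minkowski's inequality gives
$$\mathbb EP^4\le3\,\mathbb E\Big(\sum_cP_c^2\Big)^2\le3\Big(\sum_c\sqrt{\mathbb EP_c^4}\Big)^2\le3^k\Big(\sum_c\mathbb EP_c^2\Big)^2,$$
which is the claim.

Hölder's inequality $\mathbb EP^2\le(\mathbb E|P|)^{2/3}(\mathbb EP^4)^{1/3}$ now yields $\|\alpha\|_2\le3^{k/2}\,\mathbb E|P|$. So the functional $P\mapsto\sum_xa(x)\alpha(x)$ has norm at most $1$ on a subspace of $L^1$. By the Hahn–Banach theorem, there is a function $z_0$ with $|z_0|\le1$ and $\mathbb E[z_0\chi_x]=a(x)$ for all $x$.

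Finally, symmetrize over the signs of the rows:
$$z(\xi)=2^{-k}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\;z_0(\sigma_1\xi_1,\dots,\sigma_k\xi_k).$$
We still have $|z|\le1$ and $\mathbb E[z\chi_x]=a(x)$. Since $z$ is odd in each row, it is orthogonal to $\prod_{i\in S}\xi_i(x_i)$ for every proper subset $S$ of $[k]$. This proves (3.1). ∎

### 3.2. The Opponents

Call seat $n-1$ the *signal seat*, the $k$ seats just before it the *address seats*, and seats $0,\dots,n-k-2$ the *early seats*. Divide the opponents into $b$ classes of size at most $2n/b$, and let $c(p)$ be the class of $p$. Put
$$\varepsilon=6^{-(k+1)/2}\min\Big\{\frac1{\sqrt N},\ \sqrt{\frac{nN}T}\Big\}.\tag{3.2}$$
Then $\varepsilon<1/2$ and $N\varepsilon^2\le3^{-k}$.

The unknown parameter is an array $\theta:[b]^k\times[n]\to\{\pm1\}$. For each $y\in[n]$, let $z_y$ be the function given by Lemma 3.2 for $a=\varepsilon\,\theta(\cdot,y)$.

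**Definition 3.3.** A *script* is the following random assignment of bust probabilities to the address and signal seats.

- With probability $1/2$ the script is *idle*, and all these probabilities equal $1$.
- Otherwise draw $\xi$, and then conditionally independent signs $\eta(y)$ with means $z_y(\xi)$. Opponent $p$ busts with probability $(5+\xi_i(c(p)))/6$ in the $i$-th address seat, and with probability $(5+\eta(p))/6$ in the signal seat.

Scripts are used when the lead lies in $J=(0.8,0.85]$. We will need a few numerical values.

**Table 1.** Values of $g$ and $\Gamma$, rounded to five places.

| $t$ | 0.6 | 0.7 | 0.8 | 0.85 |
|---|---|---|---|---|
| $g(t)$ | 0.27115 | 0.39587 | 0.55489 | 0.64905 |
| $\Gamma(t)$ | 0.23268 | 0.19960 | 0.15237 | 0.12231 |

Define
$$\lambda=\int_Jg>0.03,\qquad v(\mu)=\Gamma(0.7)-(1-\mu)\lambda,\qquad \mu_0=\frac{1+(5/6)^{k+1}}2,\qquad v_0=v(\mu_0).$$
For $\mu\in[1/2,1]$ we have $0.18\le v(\mu)\le0.2$. The opponents use the pure thresholds with the following profiles.

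**Table 2.** Bust probability at lead $s$.

| | early seat | address seat | signal seat | last seat |
|---|---|---|---|---|
| $s\le0.6$ | $1$ | $1$ | $g(s)$ | $g(s)$ |
| $0.6<s\le0.7$ | $1$ | $1$ | $v_0e^{0.7-s}/g(s)$ | $g(s)$ |
| $s\in J$ | $1$ | script | script | $g(s)$ |
| other $s>0.7$ | $1$ | $1$ | $1$ | $g(s)$ |

All entries lie in $[g(s),1]$. Indeed, a script only uses the values $2/3$ and $1$, and $g<2/3$ on $J$. On $(0.6,0.7]$ we have
$$g(s)^2<0.16<v_0e^{0.7-s}<0.23<g(s).$$

It remains to say which script is used at which lead. We consider two versions of the game.

- In the **real game**, $J$ is cut into $m$ equal cells. Each cell receives an independent script before play begins and keeps it forever. Every outcome of these draws is a rational table.
- In the **ideal game**, a fresh script is drawn whenever a player sets a new lead in $J$. It is followed by the opponents who face that lead in that round.

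In both games the learner faces lead $0$ unless it sits last. If it sits last, the lead is the first card drawn in the signal seat. In particular, $(\pi_r,t_r)$ is independent of $\theta$ and of the scripts.

### 3.3. The Ideal Game

In the ideal game, a score $s$ above the lead wins with probability $\bar M_\pi(s)$, the average of $M_\pi(s)$ over a script. The *ideal regret* is defined as in Definition 2.4, with $\bar M_\pi$ in place of $M_\pi$.

Suppose the learner is in an early seat or an address seat. Since a script is idle with probability $1/2$, we have $\bar M_\pi=w_\mu$ for some $\mu\in[1/2,1]$, where
$$w_\mu(s)=\begin{cases}g(s)^2,&s\le0.6,\\ v_0e^{0.7-s},&0.6<s\le0.7,\\ \mu\,g(s),&s\in J,\\ g(s),&\text{otherwise.}\end{cases}$$
Note that $\int_{0.7}^1w_\mu=v(\mu)$.

**Lemma 3.4.** *For the payoff $w_\mu$ with $\mu\in[1/2,1]$, threshold $0.7$ is an optimal stopping rule if $\mu\ge\mu_0$, and threshold $0.6$ is an optimal stopping rule if $\mu\le\mu_0$. For every seating of the ideal game, some threshold at or above the lead is an optimal stopping rule.*

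*Proof.* We check the conditions of Lemma 2.2. For $s>0.7$ we have $w_\mu(s)>0.27>\Gamma(0.7)\ge\int_s^1w_\mu$. For $s\le0.6$ we have $w_\mu(s)<0.08<v(\mu)$. So on these two ranges the conditions hold for both thresholds.

Now let $0.6<s\le0.7$. If $\mu\ge\mu_0$, then $w_\mu(s)\le v(\mu)e^{0.7-s}$, as required for $A=0.7$. If $\mu\le\mu_0$, then
$$\int_s^1w_\mu=w_\mu(s)-v_0+v(\mu)\le w_\mu(s),$$
as required for $A=0.6$.

In seat $n-1$ the payoff is the increasing function $g$, and Lemma 2.2 applies at the root of $g(A)=\Gamma(A)$. In seat $n$ with lead $t$, the payoff is $\mathbf 1_{(t,1]}$, and the lemma applies with $A=t$. ∎

Thus every seating contributes a nonnegative amount to the ideal regret, whichever stopping rule the learner uses.

Say that a round has *pattern* $u=(x,y)$ if the learner is in an early seat, the occupants of the address seats have classes $x_1,\dots,x_k$, and opponent $y$ is in the signal seat. Let $q_u$ be the probability of this event. Then
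$$\sum_uq_u=\frac{n-k-1}{n+1}\ge\frac1{k+3},\qquad q_u\le\frac{(2n/b)^k}{n(n-1)\cdots(n-k)}\le\frac{6^k}{nN}.\tag{3.3}$$
The last step uses $(n-1)\cdots(n-k)\ge((n-1)!)^{k/(n-1)}\ge(n/e)^k$.

By (3.1), for a script that is not idle,
$$\mathbb E\Big[\frac{5+\eta(y)}6\prod_{i=1}^k\frac{5+\xi_i(x_i)}6\Big]=\Big(\frac56\Big)^{k+1}+\frac{\varepsilon\,\theta(x,y)}{6^{k+1}} .$$
So in a round with pattern $u$ the payoff is $w_\mu$ with
$$\mu=\mu_0+\frac{\varepsilon\,\theta(u)}{2\cdot6^{k+1}},\qquad v(\mu)=v_0+h\,\theta(u),\qquad h:=\frac{\lambda\varepsilon}{2\cdot6^{k+1}}\ge\frac{\varepsilon}{400\cdot6^k}.\tag{3.4}$$

The next lemma says that no stopping rule suits both values of $\theta(u)$.

**Lemma 3.5.** *Fix a stopping rule, and let $d_\pm\ge0$ be the amount by which it falls short of the optimum in a round with pattern $u$ when $\theta(u)=\pm1$. Then $d_++d_-\ge h/6$.*

*Proof.* The payoff of a fixed rule is affine in $\mu$. Its two payoffs therefore add up to twice its payoff at $\mu_0$, and this sum is at most $2e^{0.7}v_0$ by Lemma 3.4.

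When $\theta(u)=1$, threshold $0.7$ earns $e^{0.7}(v_0+h)$. When $\theta(u)=-1$, threshold $0.6$ earns $e^{0.7}v_0-e^{0.6}h$. Hence $d_++d_-\ge(e^{0.7}-e^{0.6})h\ge h/6$. ∎

The learner also cannot reliably find out which value holds.

**Lemma 3.6.** *If $\theta$ and $\theta'$ differ in one entry, then the laws of the learner's observations over $T$ rounds of the ideal game are at total variation distance at most $1/2$.*

*Proof.* Let $u$ be that entry. We may also tell the learner whether each script is idle. Generate the observations in the order of play, and consider the law of each one given the earlier ones.

The conditional laws of the seatings, the cards, the learner's decisions, the idle flags and the unscripted thresholds do not involve $\theta$. Each seat consults a given script at most once. So the signs revealed in the address seats are independent and uniform.

This leaves the sign $\eta(y)$ revealed in the signal seat. If some address seat has not consulted the same script, then (3.1) shows that its conditional mean is $0$. Otherwise the round has a pattern $(x,y)$, because only a learner in an early seat can set a lead in J before all these seats. The conditional mean is then $\varepsilon\,\theta(x,y)\chi_x$.

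So the conditional laws under $\theta$ and $\theta'$ differ at most once in a round, and only in rounds with pattern $u$. When they differ, their Kullback–Leibler divergence is $\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$. By the chain rule, (3.2) and (3.3), the total divergence is at most $3\varepsilon^2q_uT\le1/2$. Pinsker's inequality finishes the proof. ∎

**Proposition 3.7.** *For uniformly random $\theta$, every learner has expected ideal regret at least*
$$\frac{20^{-k}}{71000}\min\Big\{\frac T{\sqrt N},\ \sqrt{nNT}\Big\}.$$

*Proof.* Fix a round $r$ and a pattern $u$, and pair up the arrays that differ only at $u$. Condition on round $r$ having pattern $u$. The seating of round $r$ and the cards drawn in it before the learner's turn are independent of the past and of $\theta$. By Lemma 3.6, the two laws of the learner's information at the start of its turn overlap in mass at least $1/2$.

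By Lemma 3.5, the two conditional expected shortfalls add up to at least $h/12$, so their average is at least $h/24$. Rounds without a pattern contribute a nonnegative amount. Summing over $u$ and $r$, and using (3.3) and (3.4), the ideal regret is at least
$$\frac{Th}{24(k+3)}\ge\frac{T\varepsilon}{9600\,(k+3)\,6^k}.$$
Now insert (3.2), and use $k+3\le3(4/3)^k$, $\ \frac43\cdot6^{3/2}<20$ and $9600\cdot3\sqrt6<71000$. ∎

### 3.4. The Real Game

*Proof of Theorem 3.1.* Fix the learner and $\theta$, and average over the scripts of the real game. A maximum of averages is at most the average of the maxima, and $(\pi_r,t_r)$ is independent of the scripts. So the benchmark earns at least as much in the real game as in the ideal game.

To compare the learner's rewards, draw the script of a cell only when a lead first falls in that cell. The two games can then be coupled to agree until a new lead falls in a cell that has been used before. There are $(n+1)T$ turns, and the used cells always have total length at most $(n+1)T/(20m)$. By Lemma 2.1(b), the coupling fails with probability at most $(n+1)^2T^2/m$. Hence
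$$\text{the learner's expected total rewards in the two games differ by at most }(n+1)^2T^3/m.\tag{3.5}$$

Take $m$ large and apply Proposition 3.7. The real regret, averaged over $\theta$ and the scripts, then strictly exceeds the bound in the theorem. So it does for some fixed $\theta$ and some fixed scripts. ∎

**Remark 3.8.** The hard profiles can be taken to be Lipschitz. They are piecewise smooth, with finitely many jumps, all in $[0.6,0.85]$. Replace each profile by its chord on a short interval around each jump. The result still lies in $[g,1]$, because $g$ is convex. By Lemma 2.1(b), the change in regret tends to $0$ with the total length of these intervals. So the Lipschitz hypothesis of [Zha20, §4.1] does not improve the minimax regret unless the constant is bounded.

### 3.5. Choice of Parameters

*Proof of the lower bound in Theorem 1.1.* We apply Theorem 3.1 in three ranges.

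If $T\le n$, take $k=0$. The bound is $10^{-5}T$.

If $n<T\le n^{2n-3}$, put
$$N_*=\sqrt{T/n},\qquad k=\lceil\log_nN_*\rceil,\qquad b=\lfloor N_*^{1/k}\rfloor .$$
Then $1\le k\le n-2$, $\ 1\le b\le n$ and $2^{-k}N_*\le N\le N_*$. The bound is at least $10^{-5}(20\sqrt2)^{-k}n^{1/4}T^{3/4}$. Also $k\le(1+\log_nT)/2\le\log_nT$, so $k\le\kappa$.

If $T>n^{2n-3}$, take $k=n-2$ and $b=n$. The bound is $10^{-5}20^{-k}\sqrt{n^{n-1}T}$. Here $n^{n-1}\ge n!$ and $k\le\kappa$. ∎

## 4. The Upper Bound

We now show that the lower bound is nearly attained. We make no claim about running time.

### 4.1. From Prediction to Play

Let $\mathcal G$ be the set of multiples of $2^{-\ell}$ in $[0,1]$. Let $\mathcal D$ be the set of dyadic intervals $(i2^{-j},(i+1)2^{-j}]\subset(0,1]$ with $0\le j\le\ell$. Then
$$\sum_{I\in\mathcal D}|I|=\ell+1\le2\ell,\qquad\sum_{I\in\mathcal D}|I|^{3/2}\le3.5 .\tag{4.1}$$
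For $B\in\mathcal G$, the interval $(B,1]$ is the disjoint union of a family $\mathcal D(B)$ of at most $\ell$ members of $\mathcal D$. Put $f_I(\pi)=\int_IM_\pi$, so that $E_\pi(B)=e^B\sum_{I\in\mathcal D(B)}f_I(\pi)$.

Suppose the learner plays a threshold $A\ge t$. We say that $I$ is *observed* if $I\subset(A,1]$. In that case we set
$$Y_I=e^{-A}\,\mathbf 1\{\text{the learner wins with a score in }I\}.$$
By Lemma 2.1(a), given the past, the seating, the lead and $A$,
$$\mathbb EY_I=f_I(\pi),\qquad\mathbb EY_I^2\le|I|.\tag{4.2}$$

A *predictor* uses the earlier observations and the current seating to produce numbers $\hat f_I\in[0,|I|]$. Given a predictor and $\delta\in(0,1]$, the learner plays each round as follows.

1. Compute $\hat E(B)=e^B\sum_{I\in\mathcal D(B)}\hat f_I$ for $B\in\mathcal G\cap[t,1]$. These values lie in $[0,1]$. Let $\hat E^*$ be the largest.
2. Draw $U$ uniformly from $(0,1]$, and put $\tau=\min\{1,\delta/U\}$.
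3. Play the smallest $A\in\mathcal G\cap[t,1]$ with $\hat E(A)\ge\hat E^*-\tau$.
4. Pass $Y_I$ to the predictor for every observed $I$.

The *error* of the predictor is $S=\sum_{I\in\mathcal D}S_I$, where
$$S_I=\mathbb E\sum_{r=1}^T\mathbf 1\{I\text{ is observed in round }r\}\,\big(\hat f_{r,I}-f_I(\pi_r)\big)^2 .$$

**Proposition 4.1.** *Suppose a predictor has error at most $S_0$ for all rational tables and all $\delta$, where $S_0\ge1$. Then the choice $\delta=\min\{1,\sqrt{S_0/T}\}$ gives regret at most $10\,\ell\sqrt{S_0T}$.*

*Proof.* The regret is at most $T$, so we may assume $S_0\le T$. Rounding a threshold up to the grid loses at most $e2^{-\ell}\le e/T$ in a round. It therefore suffices to compare with the maximizer $B^*$ of $E_\pi$ on $\mathcal G\cap[t,1]$.

Fix a round and condition on everything before $U$ is drawn. Put
$$G=\hat E^*-\hat E(B^*),\qquad a=E_\pi(B^*)-\hat E(B^*),\qquad\Delta=\max_{B\in\mathcal G,\ B\ge A}|\hat E(B)-E_\pi(B)| .$$
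By the choice of $A$,
$$E_\pi(B^*)-E_\pi(A)\le a-G+\tau+\Delta .$$

If $\tau\ge G$, then $A\le B^*$ and so $\Delta\ge|a|$. This event has probability at least $\rho=\delta/(\delta+G)$. Hence
$$a\le\frac{\rho a^2}{4\delta}+\frac\delta\rho\le\frac{\mathbb E\Delta^2}{4\delta}+\delta+G .$$
We also have $\Delta\le\Delta^2/(4\delta)+\delta$ and $\mathbb E\tau=\delta+\delta\ln(1/\delta)$. Together these give
$$\mathbb E\big[E_\pi(B^*)-E_\pi(A)\big]\le\delta\big(3+\ln(1/\delta)\big)+\frac{\mathbb E\Delta^2}{2\delta}.$$

By Cauchy–Schwarz, $\Delta^2\le e^2\ell\sum_{I\text{ observed}}(\hat f_I-f_I(\pi))^2$. Summing over the rounds, the regret is at most
$$e+T\delta\Big(3+\frac\ell2\Big)+\frac{e^2\ell S_0}{2\delta}\le10\,\ell\sqrt{S_0T}.\qquad∎$$

### 4.2. One Estimate for Each Permutation

**Lemma 4.2.** *There is a predictor with error at most $17\,\ell^2\,n!$.*

*Proof.* The value $f_I(\pi)$ depends only on the ordered list of opponents behind the learner. There are $\sum_{j=0}^nn!/j!\le e\cdot n!$ such lists. For each list and each $I$, predict the mean of the earlier observations $Y_I$ made with that list, clipped to $[0,|I|]$. Predict $0$ if there are none.

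Fix a list and an interval $I$. Let $Z_i$ be the sum of $Y_I-f_I$ over the first $i$ such observations, or over all of them if there are fewer than $i$. By (4.2) this is a stopped martingale, and $\mathbb EZ_i^2\le i|I|$. The prediction error at observation $i+1$ is at most $|Z_i|/i$. So this list and interval contribute at most
$$|I|^2+\sum_{i=1}^{T}\frac{|I|}i\le3\ell|I| .$$
Summing with (4.1) gives $S\le6e\,\ell^2n!$. ∎

### 4.3. One Estimate for All Permutations

For a set $D\subset[n]\times[n]$ of (opponent, seat) pairs, define
$$\varphi_D(\pi)=\mathbf 1\{(\pi(j),j)\notin D\text{ for all }j>j_0\}.$$
Suppose that each pair $(p,j)$ is put in $D$ independently with probability $1-L_{p,j}(s)$. Then $\varphi_D(\pi)$ has mean $M_\pi(s)$. Averaging over $s\in I$ shows that **$f_I/|I|$ is a convex combination of the functions $\varphi_D$.**

The next lemma shows that small sets $D$ suffice. It uses Brègman's theorem [Bre73]: an $n\times n$ matrix of zeros and ones with row sums $i_1,\dots,i_n$ has permanent at most $\prod_pQ_{i_p}$, where $Q_i=(i!)^{1/i}$ and $Q_0=0$.

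**Lemma 4.3.** *For every $D$ there is a set $D'$ of at most $n\ell$ pairs such that $\mathbb P\big(\varphi_D(\pi)\ne\varphi_{D'}(\pi)\big)\le1/T$ for a uniform seating $\pi$.*

*Proof.* We may assume $|D|>n\ell$. Let $D'$ consist of $n\ell$ pairs of $D$ with the largest seat numbers. If the two functions differ at $\pi$, then $\varphi_{D'}(\pi)=1$ and some pair of $D\setminus D'$ occurs behind the learner. So every seat appearing in $D'$ is behind the learner, and $\pi$ uses no pair of $D'$.

Condition on such a seat $j_0$ for the learner. The opponents are matched uniformly with the other $n$ seats. If opponent $p$ has $i_p$ allowed seats, then $\sum_p(n-i_p)=n\ell$. The probability of avoiding $D'$ is at most $\prod_p(Q_{i_p}/Q_n)$.

For $1\le i<n$, the AM–GM inequality gives $(Q_{i+1}/Q_i)^{i+1}=(i+1)/Q_i\ge2$. Hence $Q_i/Q_n\le2^{-(n-i)/n}$ for $0\le i\le n$, and the product is at most $2^{-\ell}\le1/T$. ∎

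**Lemma 4.4.** *If $T\ge n\ell^4$, there is a predictor with error at most $32\,\ell\sqrt{nT}$.*

*Proof.* Let $\mathcal C$ be the family of sets of at most $n\ell$ pairs. Since $2\le n\le T$,
$$\ln|\mathcal C|\le n\ell\ln(n^2+1)\le d:=3n\ell^2 .$$
Fix $I$. By Lemma 4.3 there is a distribution $\nu$ on $\mathcal C$ such that $\tilde f=|I|\sum_D\nu(D)\varphi_D$ satisfies
$$\mathbb E\,|\tilde f(\pi)-f_I(\pi)|\le|I|/T .\tag{4.3}$$

We run the exponentiated gradient method [KW97] on $\mathcal C$, with step size $\zeta=\min\{1,\sqrt{d/(T|I|)}\}$. Let $o_r$ be the indicator that $I$ is observed in round $r$, and define
$$\omega_r(D)\propto\exp\Big(-\zeta\sum_{r'<r}c_{r'}(D)\Big),\qquad\hat f_r=|I|\sum_{D\in\mathcal C}\omega_r(D)\varphi_D(\pi_r),\qquad c_r(D)=o_r(\hat f_r-Y_{r,I})\varphi_D(\pi_r).$$
Here $\omega_r$ is a probability vector, and $|c_r(D)|\le1$. The standard exponential weights inequality, which follows from $e^{-x}\le1-x+x^2$ for $x\ge-1$, reads
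$$\sum_r\langle\omega_r-\nu,c_r\rangle\le\frac d\zeta+\zeta\sum_r\langle\omega_r,c_r^2\rangle .$$
Multiplying by $|I|$ gives
$$\sum_ro_r(\hat f_r-Y_{r,I})\big(\hat f_r-\tilde f(\pi_r)\big)\le|I|\Big(\frac d\zeta+\zeta\sum_ro_r(\hat f_r-Y_{r,I})^2\Big).$$

Take expectations. On the left, (4.2) lets us replace $Y_{r,I}$ by $f_I(\pi_r)$, and then (4.3) shows that the left side is at least $S_I-|I|^2$. On the right, each term of the sum has expectation at most $2|I|$. Therefore
$$S_I\le|I|^2+|I|\Big(\frac d\zeta+2\zeta T|I|\Big)\le2d|I|+3|I|^{3/2}\sqrt{dT}.$$
By (4.1) and the assumption $T\ge n\ell^4$,
$$S\le4\ell d+11\sqrt{dT}\le12n\ell^3+20\,\ell\sqrt{nT}\le32\,\ell\sqrt{nT}.\qquad∎$$

### 4.4. Completing the Proofs

*Proof of the upper bound in Theorem 1.1.* The regret is always at most $T$. Proposition 4.1 and Lemma 4.2 give regret at most $42\,\ell^2\sqrt{n!\,T}$. If $T\ge n\ell^4$, then Proposition 4.1 and Lemma 4.4 give regret at most $57\,\ell^{3/2}n^{1/4}T^{3/4}$. If $T<n\ell^4$, then already $T\le\ell\,n^{1/4}T^{3/4}$. The learner uses whichever strategy has the smallest bound. ∎

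*Proof of Corollary 1.2.* The quantity $\Phi$ equals $T$ up to $T_1=n$. It equals $n^{1/4}T^{3/4}$ from $T_1$ to $T_2=(n!)^2/n$, and $\sqrt{n!\,T}$ after $T_2$.

For $3/4<\beta\le1$, the ratio $\Phi/T^\beta$ is largest at $T_1$, where it equals $n^{1-\beta}$. For $1/2<\beta<3/4$, it is largest at $T_2$, where it equals $n^{\beta-1/2}(n!)^{3/2-2\beta}$.

The lower bounds follow from Theorem 1.1 at these horizons, because $30^\kappa=30$ at $T_1$ and $30^\kappa\le30^n=(n!)^{o(1)}$ at $T_2$. For the upper bounds, take $\beta'<\beta$ in the same range. Then $\ell^2\le CT^{\beta-\beta'}$ with $C$ independent of $n$ and $T$, so $C_\beta(n)\le60\,C\sup_T\Phi/T^{\beta'}$. Since $\beta'$ can be arbitrarily close to $\beta$, the corollary follows. ∎

**Remark 4.5.** We have not determined the exact size of the factor between the two bounds of Theorem 1.1. The construction also uses the dependence of strategies on seats, which Zhao's model allows. We make no claim about lower bounds for opponents who ignore their seats.

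## 5. Appendix: The Benchmark

When $M_\pi$ is not monotone, a player who knows the table may do better than every threshold. One could try to measure regret against that stronger player, but then learning is impossible.

**Proposition 5.1.** *There is an absolute constant $c>0$ with the following property. For all $n\ge6$, all $T$ and every learner, some rational table makes the learner's expected reward fall at least $cT$ below that of the best stopping rule chosen with knowledge of the table.*

*Proof.* Use the real game of Section 3 with $k=4$, $b=1$ and any $\theta$. Let the informed player use the optimal threshold of the ideal game, with one exception. If it sits in an early seat and would stop in a cell where all five scripted opponents have bust probability $2/3$, it takes one more card.

Stopping in such a cell pays at most $(2/3)^6<0.09$. One more card pays at least $\Gamma(0.85)>0.12$.

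The player sits early with probability at least $1/7$, and then stops in $J$ with probability at least $1/20$. By (3.1), the cell is of the stated kind with probability at least $\frac12\cdot2^{-4}\cdot\frac{1-\varepsilon}2\ge2^{-7}$. On average over the scripts, the informed player therefore beats the ideal optimum by an absolute constant in every round.

By Lemma 3.4 and (3.5), the learner's total reward exceeds the ideal optimum by at most $(n+1)^2T^3/m$ on average. Taking $m$ large finishes the proof. ∎
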